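\documentclass[]{article}
\usepackage[left=2.5cm, right=2.5cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\TV}{TV}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Property}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Sharp limits of Bernstein and polynomial approximation\\ of bang-bang optimal control problems}
\author{Claude}
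\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P.~J.~Davis regarded slow convergence as the price of the good behaviour of Bernstein polynomials. In optimal control, this behaviour means input bounds that hold at all times, a convex hull certificate for these bounds, and switches without oscillations. This paper computes the price of each of the three.

We consider nonlinear control-affine problems on a fixed horizon, with box input constraints, regular terminal constraints and no state constraints. The optimal control is assumed unique and bang-bang, with finitely many nondegenerate, nonsimultaneous switches. It is approximated by a polynomial of degree $N$, and the state is the exact response to that polynomial. If the Bernstein coefficients of order $M\ge N$ must lie in the box, the least excess cost is asymptotic to $\Gamma\,(1/M+2\pi^2/(3N^2))$, where $\Gamma$ is an explicit constant of the problem. The case $M=\infty$ covers all polynomials that respect the bounds. The best of them oscillate, with a universal profile given by Vaaler's extremal function, and forbidding oscillations multiplies the excess cost by $3/2$. An explicit basis with the convex hull property attains the order $N^{-2}$ with constant at most $7\pi^2\Gamma/6$, and no such basis has a constant below $\pi^2\Gamma$ for all problems.
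\end{abstract}

\section{Introduction}\label{sec:intro}
Direct methods solve an optimal control problem by searching over a finite-dimensional family of trajectories, often polynomials. When the constraints are imposed only at nodes, the computed control may violate them in between. Cichella, Kaminer, Walton, Hovakimyan and Pascoal \cite{source} proposed a direct method based on Bernstein polynomials, for which the constraints can be certified on the whole time interval. One may compute the extrema of the polynomial, as in their multi-vehicle example, or constrain its Bernstein coefficients, as in \cite{tac,costate}. They also solve a bang-bang problem and observe no oscillations near the switch. Following Davis \cite{davis}, they accept slow convergence in return for these properties. Their theorems assume a continuous optimal control and give no rate for the cost.

Later work has sought to reduce this loss. Bernstein constraints have been combined with orthogonal collocation \cite{allamaa}, with movable subintervals \cite{vila} and with optimized knots \cite{maclin}. The last of these papers tabulates the slow convergence of a single Bernstein polynomial on the bang-bang example of \cite{source}. Bounds on a polynomial can also be imposed exactly, through sums of squares. For continuous linear and semidefinite programs, polynomial solutions of this kind approach the optimal value under suitable feasibility assumptions \cite{bampou,ahmadi}. Error bounds for bang-bang solutions are available for mesh-based schemes, see e.g.\ \cite{alt}. We are not aware of earlier work that determines the best accuracy of a feasible polynomial control for such problems.

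The present article determines it for control-affine problems with a unique, nondegenerate bang-bang solution (Assumptions \ref{asm:smooth}--\ref{asm:rank}). Let $\tau_i\in(0,1)$ be the switching times, let $D_i$ be the absolute slope of the switching function at $\tau_i$, and set $\Gamma=\sum_iD_i\tau_i(1-\tau_i)$. As $N\to\infty$, the least excess cost of a control of degree $N$ has the following leading term.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Requirement on the control & Excess cost\\
\hline
Bernstein coefficients of order $N$ within the bounds & $\Gamma/N$\\
Bernstein coefficients of order $M\ge N$ within the bounds & $\Gamma/M+\frac23\pi^2\Gamma/N^2$\\
Bounds satisfied at all times & $\frac23\pi^2\Gamma/N^2$\\
Bounds satisfied at all times, no added total variation & $\pi^2\Gamma/N^2$\\
The $N+1$ coefficients in the basis \eqref{eq:basis} within the bounds & at most $\frac76\pi^2\Gamma/N^2$\\
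\hline
\end{tabular}
\end{center}
Thus the approach of \cite{source} can be improved from first to second order while keeping the convex hull property and the number of coefficients. No method that returns a feasible polynomial control can go further. In addition, we identify the limiting shape of the best feasible controls, and we show that $\pi^2$ is the infimum of the constants that convex hull certificates can guarantee.

Several ingredients are classical. The extremal function $H$ below, and the use of Poisson summation to prove extremality, come from the theory of Beurling, Selberg and Vaaler \cite{vaaler}. The kernel $K$ is Bohman's \cite{bohman}. The passage from polynomials to entire functions by rescaling goes back to Bernstein. Korovkin \cite{korovkin} showed that positive polynomial operators cannot beat the order $N^{-2}$, and discrete operators built from positive kernels appear in \cite{bojanic}. Such kernels also yield second order rates in polynomial optimization \cite{deklerk}. The use of the switching times as variables is standard \cite{agrachev}. The main new step is a two-sided reduction of the nonlinear control problem to one scalar extremal problem per switch. It needs no second order sufficient condition, because each control is compared with a bang-bang control having the same local averages.

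Section \ref{sec:background} collects the notation and solves the scalar extremal problems. Section \ref{sec:problem} states the control problem and the assumptions, and Section \ref{sec:approx} introduces its approximations. The lower bounds are proved in Section \ref{sec:lower} and matched in Section \ref{sec:upper}. Section \ref{sec:bases} treats arbitrary bases. Section \ref{sec:example} returns to the example of \cite{source}, and Section \ref{sec:conclusions} concludes.

\section{Notation and mathematical background}\label{sec:background}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^1$ and $L^\infty$, and $\TV$ for total variation. The letter $C$ denotes positive constants independent of $N$. Statements about sequences also apply when $N$ runs through a subsequence.

\subsection{Bernstein polynomials}
A polynomial of degree at most $M$ has a unique expansion
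$$p(t)=\sum_{j=0}^M\bar p_j\,b_{j,M}(t),\qquad b_{j,M}(t)=\binom Mj t^j(1-t)^{M-j}.$$
The $\bar p_j$ are its \emph{Bernstein coefficients of order $M$}. If they lie in $[-1,1]$, then $|p|\le1$ on $[0,1]$. The Bernstein operator is
$$B_Mq(t)=\sum_{j=0}^Mq(j/M)\,b_{j,M}(t)=\mathbb{E}\,q(X_{M,t}),$$
where $MX_{M,t}$ is binomial with parameters $M$ and $t$. It does not raise the degree of a polynomial \cite{davis}. We set $X_{\infty,t}=t$, so that $B_\infty$ is the identity. We use Hoeffding's inequality $\mathbb{P}(|X_{M,t}-t|\ge d)\le2e^{-2Md^2}$, and the de Moivre--Laplace theorem in its local and integral forms, which hold uniformly for $t$ in compact subsets of $(0,1)$.

\subsection{Band-limited functions}
A bounded function $g:\IR\to\IR$ is called \emph{band-limited} if it extends to an entire function of exponential type at most $2\pi$. The Fourier transform is $\hat g(\xi)=\int g(z)e^{-2\pi iz\xi}dz$. By the Paley--Wiener--Schwartz theorem, a bounded measurable function agrees almost everywhere with a band-limited one if and only if the distribution $\hat g$ is supported in $[-1,1]$. The next two properties are standard, see \cite{boas} and, for the last assertion, \cite[Theorem 9]{vaaler}.

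\begin{prop}[Compactness]\label{prop:compact}
The derivative of a band-limited function is band-limited. A uniformly bounded sequence of band-limited functions has a subsequence that converges locally uniformly to a band-limited function.
\end{prop}

\begin{prop}[Sampling]\label{prop:sampling}
Let $F$ be entire of type at most $2\pi$ and integrable on $\IR$. Then so is $F'$, and for every integer $L\ge1$ and real $z$,
\begin{equation}\label{eq:poisson}
\sum_{n\in\IZ}F(z+nL)=\frac1L\sum_{|n|<L}\hat F(n/L)\,e^{2\pi inz/L}.
\end{equation}
In particular, $\sum_nF(z+n)=\int F$. If $F$ and $F'$ vanish on $\IZ$, then $F=0$.
\end{prop}

Bohman's kernel and its Fourier transform are
$$K(z)=\frac{8\cos^2\pi z}{\pi^2(1-4z^2)^2},\qquad \hat K(\xi)=(1-|\xi|)\cos\pi\xi+\frac{\sin\pi|\xi|}{\pi}\quad(|\xi|\le1).$$
Here $\hat K$ is the convolution square of $\sqrt2\cos(\pi\xi)\mathbf 1_{|\xi|\le1/2}$, so it is positive on $(-1,1)$ and zero elsewhere. Both $K$ and $K'$ are $O(z^{-4})$. The kernel equals $1/2$ at $\pm1/2$ and vanishes at the other half-integers. Hence Property \ref{prop:sampling} gives $\int K=1$ and $\int z^2K=1/4$.

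\subsection{The cost of a switch}
For a measurable $g:\IR\to[-1,1]$, define
$$\cE(g)=\int_\IR\big(|z|-z\,g(z)\big)\,dz=\int_\IR|z|\,|g(z)-\sgn z|\,dz\in[0,\infty].$$
We call $g$ \emph{centred} if $\cE(g)<\infty$ and $\int(g-\sgn)=0$. For $\alpha>0$ we have $\cE(g(\cdot/\alpha))=\alpha^2\cE(g)$. Finiteness of $\cE$ is invariant under translation, and in the finite case
$$\cE(g(\cdot-y))=\cE(g)-y\int(g-\sgn)+y^2.$$
By Tonelli's theorem, it follows that
\begin{equation}\label{eq:additive}
\cE(\kappa*\sgn)=\int y^2\kappa(y)\,dy,\qquad \cE(\kappa*g)=\cE(g)+\int y^2\kappa(y)\,dy.
\end{equation}
The first identity holds for every probability density $\kappa$, and the second for every even one with finite variance.

\begin{lem}[Model switches]\label{lem:model}
Let $1/\ell$ be a positive integer and $|a|\le\ell/2$. Let $\bar g_j$ be the mean of $\sgn$ over the interval of length $\ell$ with midpoint $a+j\ell$, so that $\bar g_0=2a/\ell$ and $\bar g_j=\sgn j$ for $j\ne0$. Define
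$$G_{\ell,a}(z)=\ell\sum_{j\in\IZ}\bar g_j\,K(z-a-j\ell),\qquad G_0=K*\sgn.$$
Each such function $G$ is band-limited and centred, and satisfies $|G|\le1$ and $|G-\sgn|+|G'|\le C(1+|z|)^{-3}$, with $C$ independent of $a$. Moreover,
$$\cE(G_{\ell,a})=\frac14+\frac{\ell^2}6-a^2,\qquad \cE(G_0)=\frac14.$$
\end{lem}
\begin{pf}
The function $G_0$ is odd with derivative $2K$, so its properties follow from those of $K$ and from \eqref{eq:additive}. Let $G=G_{\ell,a}$. Property \ref{prop:sampling} gives $\ell\sum_jK(z-a-j\ell)=1$. Hence $G$ and the partial sums defining it are bounded by one, and $G$ is band-limited by Property \ref{prop:compact}. The formula $1-G(z)=\ell\sum_{j\le0}(1-\bar g_j)K(z-a-j\ell)$ gives the decay for $z>0$, and the case $z<0$ is symmetric.

Put $w=G-\sgn$. Shifting the summation index, we find
$$w(z+\tfrac\ell2)-w(z-\tfrac\ell2)=(\ell+2a)K(z-a+\tfrac\ell2)+(\ell-2a)K(z-a-\tfrac\ell2)-2\cdot\mathbf 1_{|z|<\ell/2}$$
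almost everywhere. Multiply by $z$ and by $z^2$, integrate over $[-R,R]$, and let $R\to\infty$. Since $w=O(|z|^{-3})$, the left side yields $-\ell\int w$ and $-2\ell\int zw=2\ell\,\cE(G)$. The right side yields $0$ and $\ell/2+\ell^3/3-2\ell a^2$.
\end{pf}

The smallest of these values is $1/6$, attained by the odd function
\begin{equation}\label{eq:H}
H(z)=G_{1,1/2}(z)=\sum_{j\in\IZ}\sgn(j+\tfrac12)\,K(z-j-\tfrac12).
\end{equation}
By partial fractions, this is the function $(\sin\pi z/\pi)^2\big(\sum_n\sgn(n)(z-n)^{-2}+2/z\big)$ of \cite{vaaler}, but we only use \eqref{eq:H}. It shows that
\begin{equation}\label{eq:Hvalues}
H(n)=\sgn n\quad(n\in\IZ),\qquad H(3/2)=K(0)+2K(1)=\frac{88}{9\pi^2}\approx0.9907.
\end{equation}

\begin{lem}[Extremal switches]\label{lem:extremal}
Let $g$ be band-limited with $|g|\le1$. Then $\cE(g)\ge1/6$, with equality only for $g=H$. If $g$ is nondecreasing, then $\cE(g)\ge1/4$.
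\end{lem}
\begin{pf}
We may assume $\cE(g)<\infty$. Then $F(z)=z(H(z)-g(z))$ is integrable, and by Property \ref{prop:sampling},
$$\cE(g)-\frac16=\int F=\sum_{n\in\IZ}\big(|n|-n\,g(n)\big)\ge0.$$
If equality holds, then $g(n)=H(n)=\sgn n$ for $n\ne0$. These are extreme values of both functions, so $F(n)=F'(n)=0$ for $n\ne0$. Also $F(0)=0$ and $F'(0)=\sum_nF'(n)=\int F'=0$. Hence $F=0$.

If $g$ is nondecreasing, then $\kappa=g'/2$ is a band-limited probability density and $g=\kappa*\sgn$. By \eqref{eq:additive} and Property \ref{prop:sampling},
$$\cE(g)-\frac14=\int\Big(z^2-\frac14\Big)\kappa(z)\,dz=\sum_{n\in\IZ}n(n+1)\,\kappa(n+\tfrac12)\ge0,$$
which is Bohman's inequality.
\end{pf}

\subsection{Profiles of polynomials}
From now on, let
$$L=N+1,\qquad \vartheta(z)=\sin^2(\pi z/L).$$
The map $p\mapsto p\circ\vartheta$ is a bijection from the polynomials of degree at most $N$ onto the even $L$-periodic trigonometric polynomials of degree at most $N$, which are band-limited. The function $\vartheta$ is $(\pi/L)$-Lipschitz. It increases from $[0,L/2]$ onto $[0,1]$ with $\vartheta'=(2\pi/L)\sqrt{\vartheta(1-\vartheta)}$, and $\vartheta^{-1}$ refers to this branch.

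Let $\sigma_N\to\tau\in(0,1)$, $\gamma=\sqrt{\tau(1-\tau)}$ and $0<h_N\to0$. If $2\pi/(Nh_N)\to\alpha\in(0,\infty)$, then
\begin{equation}\label{eq:local}
\vartheta^{-1}(\sigma_N+\gamma h_Ny)-\vartheta^{-1}(\sigma_N)\to y/\alpha\quad\text{locally uniformly in }y.
\end{equation}
Given measurable $p_N:[0,1]\to[-1,1]$, extended by zero, put $P_N(y)=p_N(\sigma_N+\gamma h_Ny)$. A \emph{profile} of $p_N$ at $\sigma_N$ and scale $h_N$ is a weak-$*$ limit in $L^\infty(\IR)$ of a subsequence of $P_N$. Every subsequence has a profile.

Throughout, $M=M_N$ is an arbitrary sequence with values in $\{N,N+1,\ldots\}\cup\{\infty\}$, and
\begin{equation}\label{eq:eps}
\varepsilon_N=\frac1M+\frac{2\pi^2}{3N^2}.
\end{equation}
If $h_N=\sqrt{\varepsilon_N}$, every subsequence has a further subsequence along which
\begin{equation}\label{eq:alphaeta}
\frac{2\pi}{Nh_N}\to\alpha,\qquad \frac1{Mh_N^2}\to\eta,\qquad \frac{\alpha^2}6+\eta=1.
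\end{equation}

\begin{lem}[Profiles]\label{lem:profile}
Let $p_N$ be polynomials of degree at most $N$ with $|p_N|\le1$ on $[0,1]$, and let $g$ be a profile.
\begin{enumerate}
\item[(a)] If $2\pi/(Nh_N)\to\alpha\in(0,\infty)$, then $g(\alpha\,\cdot)$ is band-limited, and the convergence to $g$ is locally uniform.
\item[(b)] Let $h_N=\sqrt{\varepsilon_N}$. Suppose that, whenever $M<\infty$, the Bernstein coefficients of order $M$ of $p_N$ lie in $[-1,1]$. Then $\cE(g)\ge1$.
\end{enumerate}
\end{lem}
\begin{pf}
(a) Apply Property \ref{prop:compact} to $z\mapsto p_N(\vartheta(\vartheta^{-1}(\sigma_N)+z))$ and use \eqref{eq:local}.

(b) Pass to a subsequence satisfying \eqref{eq:alphaeta}. If $\eta=0$, part (a) and Lemma \ref{lem:extremal} give $\cE(g)\ge\alpha^2/6=1$.

Let $\eta>0$. Consider the step function equal to the coefficient $\bar p_j$ for $|t-j/M|<1/(2M)$, and let $g_0$ be its profile along a further subsequence. Then $|g_0|\le1$. For fixed $y$, the number $P_N(y)$ is the integral of the rescaled step function against a rescaled binomial histogram. By the local limit theorem and Scheff\'e's lemma, this histogram converges in $L^1$ to $\kappa(\cdot-y)$, where $\kappa$ is the centred Gaussian density of variance $\eta$. Hence $g=\kappa*g_0$, and \eqref{eq:additive} gives $\cE(g)=\cE(g_0)+\eta$.

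If $\alpha=0$, then $\eta=1$ and we are done. If $\alpha>0$, then $g(\alpha\,\cdot)$ is band-limited by (a). Since $\hat\kappa$ is smooth and has no zeros, $\hat g_0$ and $\hat g=\hat\kappa\hat g_0$ have the same support. So $g_0(\alpha\,\cdot)$ is band-limited as well, and $\cE(g_0)\ge\alpha^2/6$ by Lemma \ref{lem:extremal}.
\end{pf}

\section{Problem formulation}\label{sec:problem}
Let $\cU$ be the set of measurable controls $u:[0,1]\to[-1,1]^{n_u}$. For $u\in\cU$, let $x^u$ solve
\begin{equation}\label{eq:dynamics}
\dot x=f_0(x)+\sum_{k=1}^{n_u}u_kf_k(x),\qquad x(0)=x_0\in\IR^{n_x}.
\end{equation}

\begin{prob}[Problem $P$]
Find $u\in\cU$ that minimizes $I(u)=E(x^u(1))$ subject to $c(u):=e(x^u(1))=0$.
\end{prob}
Here $E$ is scalar and $e$ takes values in $\IR^{n_e}$, with $n_e=0$ allowed. Explicit time dependence and a running cost affine in $u$ can be included by adding states. The following assumptions are in force throughout.

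\begin{asm}\label{asm:smooth}
The functions $E,e,f_0,\ldots,f_{n_u}$ are twice continuously differentiable. The trajectories $x^u$, $u\in\cU$, exist on $[0,1]$ and are uniformly bounded.
\end{asm}

\begin{asm}\label{asm:bang}
Problem $P$ has a unique optimal control $u^*$, with cost $I^*$. It is piecewise constant with values in $\{-1,1\}^{n_u}$ and has switching times $0<\tau_1<\dots<\tau_{n_s}<1$, where $n_s\ge1$. At $\tau_i$ exactly one component, with index $k_i$, changes, from $-s_i$ to $s_i\in\{-1,1\}$.
\end{asm}

For a scalar $C^2$ function $\Psi$ of the terminal state and $w\in\cU$, define $\lambda^w$ and $\psi^w$ by
\begin{equation}\label{eq:adjoint}
\dot\lambda^w=-\Big(f_0'(x^w)+\sum_kw_kf_k'(x^w)\Big)^{\!\top}\lambda^w,\qquad \lambda^w(1)=\nabla\Psi(x^w(1)),\qquad \psi_k^w=(\lambda^w)^\top f_k(x^w),
\end{equation}
where $f_k'$ is the Jacobian of $f_k$.

\begin{asm}\label{asm:switch}
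There is a multiplier $\nu\in\IR^{n_e}$ for which the switching function $\phi=\psi^{u^*}$, computed with $\Psi=E+\nu^\top e$, has the following properties. For every $k$, we have $\phi_k(t)u_k^*(t)<0$ at each $t\in[0,1]$ that is not a switching time of $u_k^*$. For every $i$, we have $D_i:=|\dot\phi_{k_i}(\tau_i)|>0$.
\end{asm}

This is the strict form of the minimum principle. By Equation \eqref{eq:bracket} in the Appendix, $\phi_{k_i}$ is continuously differentiable near $\tau_i$. Thus $\phi_{k_i}(\tau_i)=0$ and $\dot\phi_{k_i}(\tau_i)=-s_iD_i$. For $\sigma$ near $\tau=(\tau_1,\ldots,\tau_{n_s})$, let $u^\sigma$ be obtained from $u^*$ by moving each switch from $\tau_i$ to $\sigma_i$.

\begin{asm}\label{asm:rank}
The Jacobian $A$ of $\sigma\mapsto c(u^\sigma)$ at $\tau$ has rank $n_e$.
\end{asm}

We define
\begin{equation}\label{eq:Gamma}
\cL(u)=I(u)+\nu^\top c(u),\qquad \gamma_i=\sqrt{\tau_i(1-\tau_i)},\qquad \Gamma=\sum_{i=1}^{n_s}D_i\gamma_i^2.
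\end{equation}
The next lemma, proved in the Appendix, gives the sensitivity estimates that we need. It is essential that the sum in \eqref{eq:omega} omits $l=k$.

\begin{lem}[Sensitivity]\label{lem:sens}
Fix $\Psi$ and let $\psi=\psi^{u^*}$.
\begin{enumerate}
\item[(a)] Let $w,w'\in\cU$ and $\delta=\|w-u^*\|_1+\|w'-u^*\|_1$. Then
$$\Psi(x^{w'}(1))-\Psi(x^w(1))=\int_0^1(\psi+\omega)^\top(w'-w)\,dt,$$
where $\psi$ and $\omega$ are Lipschitz and, with $C$ independent of $w$ and $w'$,
\begin{equation}\label{eq:omega}
\|\omega\|_\infty\le C\delta,\qquad |\dot\omega_k|\le C\delta+C\sum_{l\ne k}\big(|w_l-u_l^*|+|w_l'-u_l^*|\big)\quad\text{a.e.}
\end{equation}
\item[(b)] The derivative of $\Psi(x^{u^\sigma}(1))$ with respect to $\sigma_i$ at $\tau$ is $-2s_i\psi_{k_i}(\tau_i)$.
\item[(c)] For $\sigma$ near $\tau$, we have $\cL(u^\sigma)\ge I^*-C\|\sigma-\tau\|\,\|c(u^\sigma)\|$.
\end{enumerate}
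\end{lem}

Finally, fix $\rho>0$ so small that the points $0,\tau_1,\ldots,\tau_{n_s},1$ are more than $4\rho$ apart and $-s_i\dot\phi_{k_i}\ge D_i/2$ on $J_i=[\tau_i-\rho,\tau_i+\rho]$. Let $\Omega_k$ be the union of the $J_i$ with $k_i=k$. Let $d_k^\sigma(t)$ be the distance from $t$ to the switching times of $u_k^\sigma$, with $d_k^\sigma=1$ if there are none.

\section{Polynomial approximation of Problem $P$}\label{sec:approx}
An approximation of order $N$ is specified by a set of controls $\mathcal S_N\subset\cU$.

\begin{prob}[Problem $P_N$]
Find $u\in\mathcal S_N$ that minimizes $I(u)$ subject to $c(u)=0$.
\end{prob}
We write $\gap(\mathcal S_N)$ for the infimum in this problem minus $I^*$. Three choices are considered.
\begin{enumerate}
\item The set $\cB_{N,M}$ consists of the polynomials of degree at most $N$ whose Bernstein coefficients of order $M$ lie in $[-1,1]^{n_u}$. The case $M>N$ is known as degree elevation. The set $\cB_{N,\infty}$ consists of all polynomials of degree at most $N$ in $\cU$.
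\item The set $\cT_N$ consists of the $u\in\cB_{N,\infty}$ with $\TV(u_k)\le\TV(u_k^*)$ for every $k$. These are the controls that add no oscillation.
\item A \emph{blending system} of degree $N$ is a finite family of polynomials $\beta_j$ of degree at most $N$ that are nonnegative on $[0,1]$ and sum to one. This is what the convex hull property requires. The associated set is $\cK(\beta)=\{\sum_j\bar u_j\beta_j:\bar u_j\in[-1,1]^{n_u}\}$.
\end{enumerate}

For an integer $r\ge1$, and with $T_n$ the Chebyshev polynomials, let $\beta^{N,r}$ be the family
\begin{equation}\label{eq:basis}
\beta_j(t)=\frac1{rL}\left[1+2\sum_{n=1}^N\hat K\Big(\frac nL\Big)\cos\Big(\frac{(2j+1)n\pi}{2rL}\Big)\,T_n(1-2t)\right],\qquad j=0,\ldots,rL-1.
\end{equation}
Put $\ell=1/(2r)$ and $z_j=(j+\frac12)\ell$. Equation \eqref{eq:poisson} gives
\begin{equation}\label{eq:basisK}
\beta_j(\vartheta(z))=\ell\sum_{n\in\IZ}\big[K(z-z_j+nL)+K(z+z_j+nL)\big]\ge0.
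\end{equation}
The points $\pm z_j+nL$ run once through $(\IZ+\frac12)\ell$, so $\sum_j\beta_j=1$ and $\beta^{N,r}$ is a blending system. For $r=1$ it is a basis of the polynomials of degree at most $N$, since $\hat K(n/L)>0$ and the discrete cosine matrix is invertible. Unlike the Bernstein basis, it does not interpolate its first and last coefficients.

\begin{rem}\label{rem:state}
In contrast with \cite{source}, Problem $P_N$ does not discretize the state. The quantities $I(u)$ and $c(u)$ are the cost and the terminal error obtained by applying $u$ to the system. The lower bounds below therefore hold however the control was computed. The upper bounds concern the control parametrization, and do not include errors from discretizing \eqref{eq:dynamics}.
\end{rem}

\section{Lower bounds for Problem $P_N$}\label{sec:lower}
A numerical method may meet the terminal constraint only approximately. To cover this case, fix $\mu>\|\nu\|$ and set
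$$\Delta(u)=I(u)+\mu\|c(u)\|-I^*.$$

\begin{lem}[Reduction to the switches]\label{lem:reduction}
Let $u_N\in\cU$ satisfy $c(u_N)\to0$, and let $0<h_N\to0$. Suppose that $\Delta(u_N)/h_N^2\to\Lambda\in[-\infty,\infty)$. Then there are $\sigma^N\to\tau$ with the following property. If, along a common subsequence, $g_i$ is the profile of $s_iu_{N,k_i}$ at $\sigma_i^N$ and scale $h_N$, then
\begin{equation}\label{eq:reduction}
\sum_{i=1}^{n_s}D_i\gamma_i^2\,\cE(g_i)\le\Lambda.
\end{equation}
\end{lem}
\begin{pf}
We (1) construct a bang-bang control close to $u_N$, (2) linearize about it, and (3) compare the costs.

\textbf{Step (1).} The hypotheses give $\limsup I(u_N)\le I^*$. Since \eqref{eq:dynamics} is affine in $u$, weak-$*$ convergence of controls implies uniform convergence of states, by the Arzel\`a--Ascoli theorem. So every weak-$*$ limit point of $u_N$ is optimal and equals $u^*$. As $|u_k^*|=1$,
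$$\|u_{N,k}-u_k^*\|_1=\int_0^1(1-u_k^*u_{N,k})\,dt\to0.$$
Define $\sigma=\sigma^N$, $v$ and $W$ by
$$\sigma_i=\tau_i-\frac{s_i}2\int_{J_i}(u_{N,k_i}-u^*_{k_i})\,dt,\qquad v=u_N-u^\sigma,\qquad W=\sum_k\int_0^1d_k^\sigma|v_k|\,dt.$$
Then $\sigma\to\tau$. For large $N$ we have $d_{k_i}^\sigma(t)=|t-\sigma_i|$ on $J_i$ and $d_k^\sigma\ge\rho/2$ outside $\Omega_k$. Consequently,
\begin{equation}\label{eq:meanzero}
\int_{J_i}v_{k_i}\,dt=0,\qquad \sum_k\int_{[0,1]\setminus\Omega_k}|v_k|\,dt\le CW.
\end{equation}

\textbf{Step (2).} Apply Lemma \ref{lem:sens}(a) with $w=u^\sigma$ and $w'=u_N$, so that $\delta\to0$. We claim that $|\int\omega^\top v|\le C\delta W$. For the integral of $\omega_kv_k$ outside $\Omega_k$, this follows from \eqref{eq:omega} and \eqref{eq:meanzero}. Now take $k=k_i$. For $l\ne k$, the interval $J_i$ lies outside $\Omega_l$, and $u_l^\sigma=u_l^*$ on it. Integrating \eqref{eq:omega} and using \eqref{eq:meanzero}, we get
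$$|\omega_k(t)-\omega_k(\sigma_i)|\le C\delta|t-\sigma_i|+CW,\qquad t\in J_i.$$
Since $v_k$ has mean zero on $J_i$ and $\|v\|_1\le\delta$, it follows that $|\int_{J_i}\omega_kv_k|\le C\delta W$. This proves the claim.

Let $\tilde\psi_k$ equal $\psi_k-\psi_k(\sigma_i)$ on each $J_i$ with $k_i=k$, and $\psi_k$ outside $\Omega_k$. Using the zero means again,
\begin{equation}\label{eq:linear}
\Psi(x^{u_N}(1))-\Psi(x^{u^\sigma}(1))=\int_0^1\tilde\psi^\top v\,dt+O(\delta W),\qquad |\tilde\psi_k|\le Cd_k^\sigma.
\end{equation}

\textbf{Step (3).} Applying \eqref{eq:linear} to the components of $e$ gives $\|c(u^\sigma)\|\le\|c(u_N)\|+CW$. By Lemma \ref{lem:sens}(c),
\begin{equation}\label{eq:bangcost}
\cL(u^\sigma)\ge I^*-o(1)\big(W+\|c(u_N)\|\big).
\end{equation}
Next take $\Psi=E+\nu^\top e$, so that $\psi=\phi$. By Assumption \ref{asm:switch} and the choice of $\rho$, the function $\tilde\phi_k$ has the sign of $-u_k^\sigma$, and $|\tilde\phi_k|\ge d_k^\sigma/C$. The input bounds give $u_k^\sigma v_k\le0$. Hence
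$$Y:=\int_0^1\tilde\phi^\top v\,dt=\sum_k\int_0^1|\tilde\phi_k|\,|v_k|\,dt\ge W/C.$$
Combine \eqref{eq:linear} and \eqref{eq:bangcost} with $\Delta(u_N)\ge\cL(u_N)-I^*+(\mu-\|\nu\|)\|c(u_N)\|$. For large $N$, this gives $\Delta(u_N)\ge(1-o(1))Y$.

Fix $R>0$. For $|t-\sigma_i|\le\gamma_ih_NR$ we have $|\tilde\phi_{k_i}(t)|=(D_i+o(1))|t-\sigma_i|$. Keeping only these intervals in $Y$, we obtain
$$\frac{\Delta(u_N)}{h_N^2}\ge(1-o(1))\sum_iD_i\gamma_i^2\int_{-R}^R\big(|y|-y\,s_iu_{N,k_i}(\sigma_i+\gamma_ih_Ny)\big)\,dy.$$
Let $N\to\infty$ along the subsequence, and then let $R\to\infty$.
\end{pf}

\begin{thm}[Lower bounds]\label{thm:lower}
Let Assumptions \ref{asm:smooth}--\ref{asm:rank} hold, and let $c(u_N)\to0$.
\begin{enumerate}
\item[(a)] If $u_N\in\cB_{N,M}$ with $N\le M\le\infty$, then $\displaystyle\Delta(u_N)\ge(1-o(1))\,\Gamma\Big(\frac1M+\frac{2\pi^2}{3N^2}\Big)$.
\item[(b)] If $u_N\in\cT_N$, then $\Delta(u_N)\ge(1-o(1))\,\pi^2\Gamma/N^2$.
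\end{enumerate}
\end{thm}
\begin{pf}
Take $h_N=\sqrt{\varepsilon_N}$ in (a) and $h_N=2\pi/N$ in (b). Pass to a subsequence along which $\Delta(u_N)/h_N^2$ tends to its lower limit $\Lambda$. We may assume $\Lambda<\infty$. Let $g_i$ be profiles as in Lemma \ref{lem:reduction}.

In case (a), Lemma \ref{lem:profile}(b) gives $\cE(g_i)\ge1$, so $\Lambda\ge\Gamma$.

In case (b), each $g_i$ is band-limited and is a locally uniform limit, by Lemma \ref{lem:profile}(a). Since $\cE(g_i)<\infty$, we have $\inf g_i=-1$ and $\sup g_i=1$, so $\TV(g_i)\ge2$. Lower semicontinuity of the variation gives, for each $k$,
$$\sum_{i:\,k_i=k}\TV(g_i)\le\TV(u_k^*)=2\,\#\{i:k_i=k\}.$$
Thus $\TV(g_i)=2$. The limits of $g_i$ at $\pm\infty$ then exist and must be $\pm1$, so $g_i$ is nondecreasing. Lemma \ref{lem:extremal} gives $\cE(g_i)\ge1/4$, and hence $\Lambda\ge\Gamma/4$.
\end{pf}

\section{Feasibility and convergence rate of Problem $P_N$}\label{sec:upper}
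We now show that Problem $P_N$ is feasible for large $N$ and that the bounds of Theorem \ref{thm:lower} are attained. The controls are obtained by smoothing $u^\sigma$, and $\sigma$ is then adjusted to meet the terminal constraint exactly.

\begin{lem}[Correction of the terminal constraint]\label{lem:correction}
Let $0<h=h_N\to0$. For large $N$ and $\|\sigma-\tau\|\le h$, let $w_N^\sigma\in\cU$ depend continuously on $\sigma$ in $L^1$. Assume the following.
\begin{enumerate}
\item[(i)] For all $k$, $t$ and $\sigma$, we have $|w_{N,k}^\sigma(t)-u_k^*(t)|\le C(1+d_k^\tau(t)/h)^{-3}$.
\item[(ii)] Every sequence of pairs $(N,\sigma)$ with $N\to\infty$ has a subsequence along which, for each $i$, the functions $s_iw_{N,k_i}^\sigma(\sigma_i+\gamma_ihy)$ converge for almost every $y$ to a centred function $g_i$ with $\cE(g_i)\le\Lambda$.
\end{enumerate}
Then for large $N$ there is $\sigma$ with $c(w_N^\sigma)=0$ and $I(w_N^\sigma)\le I^*+(\Lambda+o(1))\Gamma h^2$.
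\end{lem}
\begin{pf}
Put $v=w_N^\sigma-u^*$. By (i), we have $\|v\|_1=O(h)$ and $\int d_k^\tau|v_k|=O(h^2)$, while $v_k=O(h^3)$ outside $\Omega_k$.

\textbf{Step (1).} Write $\sigma=\tau+h\xi$. Along a subsequence as in (ii), dominated convergence gives
$$h^{-1}\int_{J_i}(w_{N,k_i}^\sigma-u_{k_i}^\sigma)\,dt\to s_i\gamma_i\int(g_i-\sgn)=0.$$
Every sequence has such a subsequence. Hence, uniformly for $\|\xi\|\le1$,
\begin{equation}\label{eq:mean}
\int_{J_i}v_{k_i}\,dt=-2s_ih\xi_i+o(h).
\end{equation}
By Lemma \ref{lem:sens}(a), each component of $c(w_N^\sigma)$ equals $\sum_i\psi_{k_i}(\tau_i)\int_{J_i}v_{k_i}+O(h^2)$, with the corresponding $\psi$. Lemma \ref{lem:sens}(b) then shows that
$$\delta_N:=\sup_{\|\xi\|\le1}\big\|h^{-1}c(w_N^{\tau+h\xi})-A\xi\big\|\to0.$$
Let $A^+$ be a right inverse of $A$. For large $N$, the continuous map $b\mapsto b-h^{-1}c(w_N^{\tau+hA^+b})$ sends the ball $\|b\|\le\delta_N$ into itself. A fixed point, which exists by Brouwer's theorem, gives $\sigma=\tau+o(h)$ with $c(w_N^\sigma)=0$. If $n_e=0$, take $\sigma=\tau$.

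\textbf{Step (2).} For this $\sigma$, Lemma \ref{lem:sens}(a) gives
$$I(w_N^\sigma)-I^*=\cL(w_N^\sigma)-\cL(u^*)=\sum_i\int_{J_i}(\phi_{k_i}+\omega_{k_i})\,v_{k_i}\,dt+O(h^3).$$
By \eqref{eq:omega}, both $\omega_{k_i}$ and $\dot\omega_{k_i}$ are $O(h)$ on $J_i$. By \eqref{eq:mean}, $\int_{J_i}v_{k_i}=o(h)$. Hence $\int_{J_i}\omega_{k_i}v_{k_i}=o(h^2)$.

Substitute $t=\sigma_i+\gamma_ihy$. Along a subsequence as in (ii), we have $\phi_{k_i}/h\to-s_iD_i\gamma_iy$ and $v_{k_i}\to s_i(g_i-\sgn)$ almost everywhere, and the product is dominated by $C(1+|y|)^{-2}$. So $h^{-2}\int_{J_i}\phi_{k_i}v_{k_i}\to D_i\gamma_i^2\cE(g_i)\le\Lambda D_i\gamma_i^2$. Summing over $i$ completes the proof.
\end{pf}

\begin{thm}[Exact rates]\label{thm:rates}
Let Assumptions \ref{asm:smooth}--\ref{asm:rank} hold. For every sequence $N\le M\le\infty$ and every fixed integer $r\ge1$, as $N\to\infty$,
\begin{align}
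\gap(\cB_{N,M})&=(1+o(1))\,\Gamma\Big(\frac1M+\frac{2\pi^2}{3N^2}\Big),\label{eq:rateB}\\
\gap(\cT_N)&=(1+o(1))\,\frac{\pi^2\Gamma}{N^2},\label{eq:rateT}\\
\gap(\cK(\beta^{N,r}))&\le\Big(1+\frac1{6r^2}+o(1)\Big)\frac{\pi^2\Gamma}{N^2}.\label{eq:rateK}
\end{align}
In particular, Problem $P_N$ is feasible for large $N$ in each case.
\end{thm}
\begin{pf}
The lower bounds follow from Theorem \ref{thm:lower}. For the upper bounds, we construct controls satisfying Lemma \ref{lem:correction}. A component of $u^*$ that does not switch is left unchanged. Fix any other component $k$.

\textbf{Step (1): three smoothings.} The function $V=u_k^\sigma\circ\vartheta$ is even and $L$-periodic, with values $\pm1$. Denote its jump points by $\zeta$ and its jumps by $2s_\zeta$. For $\sigma$ near $\tau$, distinct jump points are at least $N/C$ apart. With $\ell$ and $z_j$ as in \eqref{eq:basisK}, let $\bar V_j$ be the mean of $V$ over $[z_j-\ell/2,z_j+\ell/2]$. Define
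$$Q_1=V+\sum_\zeta s_\zeta\,(H-\sgn)(\cdot-\zeta),\qquad Q_2=K*V,\qquad Q_3=\ell\sum_{j\in\IZ}\bar V_j\,K(\cdot-z_j).$$
The jumps cancel in $Q_1$, which we take to be continuous, and $Q_1'=\sum_\zeta s_\zeta H'(\cdot-\zeta)$. All three functions are even and $L$-periodic. By \eqref{eq:poisson}, they are trigonometric polynomials of degree at most $N$.

Given $z$, let $\zeta$ be a nearest jump point. The other jump points are at distance at least $N/C$ from $z$, and $V=s_\zeta\sgn(\cdot-\zeta)$ within this distance. The decay of $H-\sgn$ and of $K$ therefore gives
\begin{equation}\label{eq:Qlocal}
Q_m(z)=s_\zeta\,G(z-\zeta)+O(N^{-3}),
\end{equation}
uniformly in $z$ and $\sigma$. Here $G$ is $H$, $G_0$ or $G_{\ell,a}$ for $m=1,2,3$, respectively, and $\zeta+a$ is a point $z_j$ nearest to $\zeta$. In particular, $|Q_1|\le1+C_0N^{-3}$ for a fixed $C_0$. We divide $Q_1$ by this number, which preserves \eqref{eq:Qlocal}.

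Define polynomials $q_m$ by $q_m\circ\vartheta=Q_m$. They have degree at most $N$, are bounded by one on $[0,1]$, and depend continuously on $\sigma$. By \eqref{eq:Qlocal}, Lemma \ref{lem:model} and the Lipschitz bound on $\vartheta$,
\begin{equation}\label{eq:decay}
|q_m(t)-u_k^\sigma(t)|\le C(1+Nd_k^\sigma(t))^{-3}.
\end{equation}
This implies condition (i) of Lemma \ref{lem:correction} whenever $h\ge1/N$. Indeed, (i) is trivial where $d_k^\tau\le2h$, and elsewhere $u_k^\sigma=u_k^*$ and $d_k^\sigma\ge d_k^\tau/2$.

\textbf{Step (2): Equations \eqref{eq:rateT} and \eqref{eq:rateK}.} Take $h=2\pi/N$. Convolution with a probability density does not increase the variation over a period. Since $V$ and $Q_2$ are even, $\TV(q_2)\le\TV(u_k^*)$. So the polynomials $q_2$ form a control in $\cT_N$. By \eqref{eq:local} and \eqref{eq:Qlocal}, condition (ii) holds with $g_i=G_0$ and $\Lambda=1/4$.

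By \eqref{eq:basisK}, we have $q_3=\sum_{j=0}^{rL-1}\bar V_j\beta_j$. So the polynomials $q_3$ form a control in $\cK(\beta^{N,r})$. Pass to a subsequence along which the offset $a$ of every switch converges. As $G_{\ell,a}(z)$ is continuous in $(a,z)$, condition (ii) holds with limits of the form $G_{\ell,a}$, and with $\Lambda=1/4+\ell^2/6=1/4+1/(24r^2)$. Lemma \ref{lem:correction} gives both bounds.

\textbf{Step (3): Equation \eqref{eq:rateB}.} Take $h=\sqrt{\varepsilon_N}$ and $w_{N,k}^\sigma=B_Mq_1$. This polynomial has degree at most $N$. For finite $M$, its coefficients of order $M$ are $q_1(j/M)\in[-1,1]$. Hence $w_N^\sigma\in\cB_{N,M}$. Let $d=d_k^\tau(t)$. Splitting the expectation according to whether $|X_{M,t}-t|<d/2$, we get
$$|B_Mq_1(t)-u_k^*(t)|\le C(1+d/h)^{-3}+4e^{-d^2/(2h^2)},$$
by Hoeffding's inequality and $M\ge h^{-2}$. This gives (i).

For (ii), pass to a subsequence satisfying \eqref{eq:alphaeta}. Put $H_\alpha=H(\cdot/\alpha)$ for $\alpha>0$ and $H_0=\sgn$. Then $s_iq_1(\sigma_i+\gamma_ihy)\to H_\alpha(y)$ locally uniformly on $\IR\setminus\{0\}$, for each $i$ with $k_i=k$. This follows from \eqref{eq:local} and \eqref{eq:Qlocal} if $\alpha>0$, and from \eqref{eq:decay} if $\alpha=0$. For $t=\sigma_i+\gamma_ihy$, the variable $(X_{M,t}-\sigma_i)/(\gamma_ih)$ converges in law to $y+\sqrt\eta\,Z$, with $Z$ standard normal. For $y\ne0$ this limit has no atom at zero, so
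$$s_iB_Mq_1(\sigma_i+\gamma_ihy)\to g(y)=\mathbb{E}\,H_\alpha(y+\sqrt\eta\,Z).$$
The function $g$ is odd, and $\cE(g)=\alpha^2/6+\eta=1$ by \eqref{eq:additive}. So (ii) holds with $\Lambda=1$, and Lemma \ref{lem:correction} applies.
\end{pf}

\begin{rem}
For $M=N$, Equation \eqref{eq:rateB} gives $\gap(\cB_{N,N})\sim\Gamma/N$. Degree elevation restores the order $N^{-2}$ if and only if $\liminf M/N^2>0$, and the best constant if and only if $M/N^2\to\infty$. It thus needs of the order of $N^2$ inequalities per input, whereas the basis $\beta^{N,1}$ reaches second order with $2(N+1)$.
\end{rem}

\begin{cor}[Universal switching profile]\label{cor:profile}
Let Assumptions \ref{asm:smooth}--\ref{asm:rank} hold, and let $u_N$ be optimal for Problem $P_N$ with $\mathcal S_N=\cB_{N,\infty}$. Then there are $\sigma^N\to\tau$ such that, for every $i$,
$$s_i\,u_{N,k_i}\Big(\sigma_i^N+\frac{2\pi\gamma_i}N\,y\Big)\to H(y)\quad\text{locally uniformly in }y.$$
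\end{cor}
\begin{pf}
Optimal controls exist for large $N$, by feasibility and compactness. By \eqref{eq:rateB}, Lemma \ref{lem:reduction} applies with $h_N=2\pi/N$ and $\Lambda=\Gamma/6$. By Lemma \ref{lem:profile}(a), all profiles are band-limited and are locally uniform limits. Equation \eqref{eq:reduction} and Lemma \ref{lem:extremal} force each of them to equal $H$.
\end{pf}

By \eqref{eq:Hvalues}, the limiting control reaches its bound at $y=1$, retreats to about $0.9907$ at $y=3/2$, and returns at $y=2$. This ripple is the same for all problems and does not fade as $N$ grows. By Theorem \ref{thm:rates}, suppressing it raises the excess cost by one half.

\section{Lower bounds for arbitrary bases}\label{sec:bases}
It remains to ask whether another basis, chosen without knowledge of the switching times, can do better. For $\tau\in(0,1)$, let Problem $P^\tau$ be the minimization of $\int_0^1(\tau-t)u(t)\,dt$ over scalar controls with $|u|\le1$. It satisfies Assumptions \ref{asm:smooth}--\ref{asm:rank}, with $u^*=\sgn(t-\tau)$ and $\Gamma=\tau(1-\tau)$. Denote its gap by $\gap_\tau$.

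\begin{thm}[Limits of the convex hull property and of linear spaces]\label{thm:bases}\mbox{}
\begin{enumerate}
\item[(a)] Let $\beta^N$ be any blending systems of degree $N$, with any numbers of elements. Then, for all $\tau$ outside a meagre subset of $(0,1)$,
$$\limsup_{N\to\infty}N^2\gap_\tau(\cK(\beta^N))\ge\pi^2\tau(1-\tau).$$
\item[(b)] For every linear space $\mathcal V\subset L^\infty(0,1)$ of dimension $n$, there is $\tau\in(0,1)$ with $\gap_\tau(\mathcal V\cap\cU)\ge1/(4(n+2)^2)$.
\end{enumerate}
\end{thm}
\begin{pf}
(a) Discard the elements of $\beta^N$ that vanish identically. Let $T$ be uniform on $[0,1]$, and draw an index $j$ with probability $\beta_j(T)$. Let $\xi_j=\mathbb{E}[T\mid j]$, and denote this random value by $X$. The best coefficients are $\bar u_j=\sgn(\xi_j-\tau)$. So the gap is the continuous function $\Phi_N(\tau)=\mathbb{E}|T-\tau|-\mathbb{E}|X-\tau|$. For $\tau$ different from all $\xi_j$,
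\begin{equation}\label{eq:between}
\Phi_N(\tau)=\mathbb{E}\big[|T-\tau|-(T-\tau)\sgn(X-\tau)\big]=2\,\mathbb{E}\big[|T-\tau|\,\mathbf 1\{\tau\text{ lies between }X\text{ and }T\}\big].
\end{equation}
The exceptional set is the union of the relatively closed sets
$$\{\tau:\ N^2\Phi_N(\tau)\le\Lambda\,\tau(1-\tau)\text{ for all }N\ge N_0\},$$
over integers $N_0$ and rationals $0<\Lambda<\pi^2$. Suppose that one of them contains an interval $[a,b]\subset(0,1)$ with $a<b$. Let $m_-$ and $m_+$ be the minimum and the maximum of $\tau(1-\tau)$ on $[a,b]$. Shrinking the interval, we may assume $\Lambda m_+<\pi^2m_-$.

Fix $0<d<(b-a)/4$ and let $J=[a+d,b-d]$. If $X\in J$, then an interval of length $\min(|T-X|,d)$ lies both in $[a,b]$ and between $X$ and $T$. If $X\notin J$ and $T\in[a+2d,b-2d]$, the same is true of an interval of length $d$. Integrating \eqref{eq:between}, we get
\begin{equation}\label{eq:average}
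\frac{\Lambda m_+(b-a)}{N^2}\ge\int_a^b\Phi_N\ge\mathbb{E}\big[\min(|T-X|,d)^2\,\mathbf 1_{X\in J}\big]+d^2\,\mathbb{P}\big(X\notin J,\ T\in[a+2d,b-2d]\big).
\end{equation}
In particular, $\mathbb{P}(X\in J)\ge b-a-4d-o(1)$.

For $\xi_j\in J$, let $p(t)=2\,\mathbb{P}(T\le t\mid j)-1$. This is a polynomial of degree at most $N+1$, nondecreasing and bounded by one on $[0,1]$. Integration by parts gives the equality in
\begin{equation}\label{eq:variance}
\mathbb{E}\big[\min(|T-\xi_j|,d)^2\mid j\big]=\int_{-d}^d\big(|t|-t\,p(\xi_j+t)\big)\,dt\ge\frac{\pi^2m_--o(1)}{N^2}.
\end{equation}
We claim that the inequality holds uniformly in $j$. Take any sequence of such indices, and pass to a subsequence along which $\xi_j\to\xi$ and $p$ has a profile $g$ at $\xi_j$ and scale $2\pi/(N+1)$. By Lemma \ref{lem:profile}(a), $g$ is band-limited and nondecreasing. The lower limit of $N^2$ times the integral is thus at least $4\pi^2\xi(1-\xi)\cE(g)\ge\pi^2m_-$, by Lemma \ref{lem:extremal}. This proves the claim.

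Equations \eqref{eq:average} and \eqref{eq:variance} yield $\Lambda m_+(b-a)\ge\pi^2m_-(b-a-4d)$, which fails for small $d$. Hence all the closed sets above are nowhere dense.

(b) Let $h=1/(n+2)$, let $d(t)$ be the distance from $t$ to $h\IZ$, and let $i,j$ range over $1,\ldots,n+1$. Put $\chi_j(t)=d(t)\sgn(t-jh)\mathbf 1_{|t-jh|<h}$. Then
$$\int_0^1\chi_j(t)\sgn(t-ih)\,dt=\frac{h^2}2\,\mathbf 1_{i=j},\qquad \sum_j|\chi_j(t)|\le2|t-ih|.$$
If the claim fails, there are $u_i\in\mathcal V\cap\cU$ with $\int_0^1|t-ih|\,|u_i(t)-\sgn(t-ih)|\,dt<h^2/4$. The matrix $(\int\chi_ju_i)_{ij}$ is then strictly diagonally dominant. So the $n+1$ functions $u_i$ are linearly independent, a contradiction.
\end{pf}

Part (a), together with \eqref{eq:rateK} for large $r$, shows that $\pi^2$ is the infimum of the constants that a fixed sequence of blending systems can guarantee for all problems. Part (b) applies, for instance, to splines with fixed knots. It does not apply to methods that optimize their knots, such as \cite{vila,maclin}.

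\section{Numerical example}\label{sec:example}
We evaluate the constants for the bang-bang problem of \cite[Example 2]{source}.

\begin{exm}
Minimize $\int_0^2(3u-2y)\,dt$ subject to $\dot y=y+u$, $y(0)=4$, $y(2)=39.392$ and $0\le u\le2$.
\end{exm}
The cost equals $5\int_0^2u\,dt-2(y(2)-4)$, and $y(2)=4\mathrm e^2+\int_0^2\mathrm e^{2-t}u\,dt$. The control that switches from $2$ to $0$ at time $\tau$ is feasible when $2\mathrm e^{2-\tau}=6\mathrm e^2-39.392$, that is, for $\tau\approx1.0953$. The multiplier $\nu=2-5\mathrm e^{\tau-2}$ gives the switching function $5(1-\mathrm e^{\tau-t})$. As the problem is linear, this control is the unique optimum. Its terminal state has derivative $2\mathrm e^{2-\tau}\ne0$ with respect to the switching time. After shifting $u$ by one and rescaling time, Assumptions \ref{asm:smooth}--\ref{asm:rank} hold with
$$\Gamma=5\tau(2-\tau)\approx4.955.$$

The table compares the leading terms in Theorem \ref{thm:rates} with the excess costs obtained from \cite[Table I]{maclin} for a single Bernstein polynomial.
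\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline
$N$ & 10 & 15 & 30 & 55\\
\hline
Excess cost reported in \cite{maclin} & 0.48 & 0.33 & 0.16 & 0.09\\
$\Gamma/N$ & 0.495 & 0.330 & 0.165 & 0.090\\
$7\pi^2\Gamma/(6N^2)$ & 0.570 & 0.254 & 0.063 & 0.019\\
$2\pi^2\Gamma/(3N^2)$ & 0.326 & 0.145 & 0.036 & 0.011\\
\hline
\end{tabular}
\end{center}
The first two rows agree closely. The scheme of \cite{maclin} also discretizes the state, so this agreement is a check on the constant and is not implied by Theorem \ref{thm:rates}. The last three rows are values of asymptotic formulas, not computed optima. According to these formulas, an excess cost of $10^{-3}$ takes a degree of about $5000$ with Bernstein coefficients in the box, at most about $240$ with the basis $\beta^{N,1}$, and about $180$ with the best feasible polynomial.

\section{Conclusions}\label{sec:conclusions}
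For control-affine problems with a unique nondegenerate bang-bang solution, we found the exact asymptotic cost of using a polynomial control that respects the input bounds at all times. The first order rate of the Bernstein coefficient constraints is specific to that basis. Another basis with the convex hull property reaches second order, and no feasible polynomial control reaches a higher order. The sharp constant is $2\pi^2/3$ in general. It becomes $\pi^2$ when oscillations are forbidden, and $\pi^2$ is also the limit for problem-independent convex hull certificates. State constraints, singular arcs, simultaneous switches and free final time are not covered by this analysis.

\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{lem:sens}}
(a) Let $w_\theta=w+\theta(w'-w)\in\cU$ for $\theta\in[0,1]$. The derivative $\dot{}$-free variation $p=\partial_\theta x^{w_\theta}$ solves the linearization of \eqref{eq:dynamics}, with $p(0)=0$ and forcing $\sum_k(w_k'-w_k)f_k(x^{w_\theta})$. By \eqref{eq:adjoint},
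$$\frac d{dt}\big[(\lambda^{w_\theta})^\top p\big]=(\psi^{w_\theta})^\top(w'-w).$$
Integrating in $t$ and $\theta$ gives the stated identity with $\omega=\int_0^1(\psi^{w_\theta}-\psi)\,d\theta$. By Assumption \ref{asm:smooth} and Gronwall's inequality, the costates are uniformly bounded, and
\begin{equation}\label{eq:gronwall}
\|x^{w_\theta}-x^{u^*}\|_\infty+\|\lambda^{w_\theta}-\lambda^{u^*}\|_\infty\le C\|w_\theta-u^*\|_1\le C\delta.
\end{equation}
This proves $\|\omega\|_\infty\le C\delta$. Write $[f,g]=g'f-f'g$. Since $[f_k,f_k]=0$, differentiation gives, for every $w\in\cU$,
\begin{equation}\label{eq:bracket}
\dot\psi_k^w=(\lambda^w)^\top[f_0,f_k](x^w)+\sum_{l\ge1,\ l\ne k}w_l\,(\lambda^w)^\top[f_l,f_k](x^w)\quad\text{a.e.}
\end{equation}
In particular, $\psi^w$ is Lipschitz. The brackets are Lipschitz on bounded sets. Subtracting \eqref{eq:bracket} for $u^*$ from \eqref{eq:bracket} for $w_\theta$, and using \eqref{eq:gronwall}, we obtain the second bound in \eqref{eq:omega}.

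(b) Apply (a) with $w=u^*$ and $w'=u^\sigma$. Near $\tau_i$, the difference $u_{k_i}^\sigma-u_{k_i}^*$ is supported between $\tau_i$ and $\sigma_i$ and has integral $-2s_i(\sigma_i-\tau_i)$. Hence the increment of $\Psi$ is $-2\sum_is_i\psi_{k_i}(\tau_i)(\sigma_i-\tau_i)+O(\|\sigma-\tau\|^2)$.

(c) The map $\sigma\mapsto x^{u^\sigma}(1)$ is a composition of flows of $C^2$ vector fields, so it is $C^2$ near $\tau$. By Assumption \ref{asm:rank} and the inverse function theorem, for $\sigma$ near $\tau$ there is $\sigma'$ with
$$c(u^{\sigma'})=0,\qquad \|\sigma'-\sigma\|\le C\|c(u^\sigma)\|\le C\|\sigma-\tau\|.$$
Then $\cL(u^{\sigma'})=I(u^{\sigma'})\ge I^*$. By (b) and $\phi_{k_i}(\tau_i)=0$, the gradient of $\sigma\mapsto\cL(u^\sigma)$ vanishes at $\tau$. It is therefore $O(\|\sigma-\tau\|)$ on the segment from $\sigma$ to $\sigma'$, and the mean value theorem completes the proof. \hfill$\blacksquare$

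\end{document}
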